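# Packing Steiner trees in unit disk graphs, and an asymptotic bound of 2.59k for Kriesell's conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract** Given a graph and a set of terminals, we seek many trees that connect the terminals and share no other node. Suppose that every non-terminal has degree at most a fixed $\Delta\ge3$. We prove that $k$ such trees exist if at least $(\beta_\Delta+o(1))k$ non-terminals must be deleted to separate the terminals, where $k\to\infty$ and $\beta_\Delta=\min_{u\ge0}\,(u+2e^{-u/2}+(\Delta-2)e^{-u})$. We have $\beta_\Delta=\ln\Delta+O(1)$, and the leading term is best possible. It follows that, for large $k$, connectivity $3.11k$ suffices in unit disk graphs. It also follows that, for large $k$, every graph whose terminals are $2.59k$-edge-connected has $k$ edge-disjoint Steiner trees. Kriesell conjectured that $2k$ suffices. The best published bound is $5k+4$, and packings assembled from disjoint terminal-to-terminal paths cannot achieve a constant below 3. The results are existence theorems.

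**Keywords** Steiner tree packing · Unit-disk graph · Kriesell's conjecture · Element connectivity

## 1 Introduction

Let $G=(V,E)$ be a graph and let $S\subseteq V$ be a set of at least two *terminals*. The other nodes are *Steiner nodes*. A *Steiner tree* is a tree in $G$ that contains $S$. Subgraphs of $G$ are *disjoint* if no Steiner node belongs to two of them. They may share terminals and edges between terminals. The set $S$ is *$\lambda$-connected* if it stays in one component whenever fewer than $\lambda$ Steiner nodes are deleted. If $G$ has $k$ disjoint Steiner trees, then $S$ is $k$-connected, and we ask how much connectivity is needed for the converse. In a wireless network, disjoint Steiner trees are sets of relays that can serve the terminals in turn.

In general graphs a factor of order $\ln|S|$ is necessary and sufficient, as shown by Cheriyan and Salavatipour [7]. A constant factor suffices in planar graphs [1,6]. For unit disk graphs (UDGs), Xu et al. [20] studied the problem of finding one Steiner tree of minimum node weight. They used spanning trees of maximum degree five to carry over the decomposition of Borchers and Du [4] and the relative greedy algorithm of Zelikovsky [21]. The pieces of that decomposition overlap, so it does not produce disjoint trees.

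For the edge version, Kriesell [16] conjectured that there are $k$ edge-disjoint Steiner trees whenever every edge cut separating $S$ has at least $2k$ edges. The constant 2 would be best possible. Lau [17] obtained the first linear bound, West and Wu [19] proved that $6.5k$ suffices, and DeVos, McDonald and Pivotto [8] proved that $5k+4$ suffices. See [22] for a recent account. When the Steiner nodes are pairwise non-adjacent, Frank, Király and Kriesell [9] proved that $3k$ suffices. Their trees are assembled from edge-disjoint paths between terminals. For such packings no constant below 3 is possible, even in that special case [8,19].

In this paper we give a packing theorem for Steiner nodes of bounded degree, which applies to both settings. Define

$$\beta_\Delta=\min_{u\ge0}\left(u+2e^{-u/2}+(\Delta-2)e^{-u}\right).$$

Taking $u=\ln\Delta$ gives $\beta_\Delta\le\ln\Delta+1+2/\sqrt\Delta$. Some values appear in Table 1.

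**Table 1** Values of $\beta_\Delta$, rounded up

| $\Delta$ | 3 | 4 | 5 | 6 | 10 | 100 |
|---|---|---|---|---|---|---|
| $\beta_\Delta$ | 2.581 | 2.887 | 3.103 | 3.272 | 3.728 | 5.782 |

**Theorem 1.1** *For every $\Delta\ge3$ and $\eta>0$ there is $k_0$ such that the following holds for $k\ge k_0$. If every Steiner node has degree at most $\Delta$ and $S$ is $(\beta_\Delta+\eta)k$-connected, then $G$ has $k$ disjoint Steiner trees.*

**Corollary 1.2** *Theorem 1.1 remains true if the degree bound is replaced by the condition that $G$ has no induced $K_{1,\Delta}$. Moreover, the following hold for all $k$ above an absolute constant.*

(a) *If $G$ is a UDG and $S$ is $3.11k$-connected, then $G$ has $k$ disjoint Steiner trees.*

(b) *If every edge cut separating $S$ in a multigraph has at least $2.59k$ edges, then the multigraph has $k$ edge-disjoint Steiner trees.*

The leading term $\ln\Delta$ cannot be improved (Proposition 3.5). We do not settle Kriesell's conjecture, and we claim neither a useful value of $k_0$ nor a polynomial algorithm.

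Section 2 proves a version of the Borchers–Du decomposition with disjoint pieces. It uses minimum terminal cuts, as in [17], iterated rounding [11], and a concave density threshold of the kind used to find sublinear expanders [15]. Section 3 assigns some pieces to trees at random and completes the trees with paths. This is the trade-off behind the relative greedy algorithm [20,21]. The analysis of a single random class builds on [5,7], and the completion builds on [9]. To avoid any loss depending on $|S|$, we count cuts through tree packings [13] and apply the local lemma to connected sets of all sizes, as in [3].

We use the following terminology. A tree is *full* if its terminals are exactly its leaves. The terminal set of a tree $T$ is $\tau(T)$. The *sides* of an edge $e$ of $T$ are the terminal sets of the two components of $T-e$. A set $X$ *splits* a set that meets both $X$ and its complement, and a partition splits a set that meets at least two parts. Two sets $X,Y$ *cross* if all four *corners* $X\cap Y$, $X\setminus Y$, $Y\setminus X$ and $\overline{X\cup Y}$ are non-empty. We need the following standard fact.

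(U) If $X$ and $Y$ cross, then a set crossing neither of them crosses none of their corners.

In a laminar family containing $S$ and all singletons, a member with at least two terminals is a *cluster*. Its *children* are the maximal members properly contained in it.

## 2 *K*-Restricted Steiner hierarchy

Until Sect. 3.5, we fix $\Delta\ge3$ and $0<\varepsilon\le1/10$. Every Steiner node has degree at most $\Delta$, the set $S$ is $\lambda$-connected, and the integer $\lambda$ is sufficiently large in terms of $\Delta$ and $\varepsilon$. All constants depend only on $\Delta$ and $\varepsilon$. We put

$$\kappa=\lfloor(1-4\varepsilon)\lambda\rfloor\ge\lambda/2 .$$

After contracting the components of $G[S]$, we may assume that $S$ is independent. If only one terminal remains, there is nothing to prove.

A *$\lambda$-fold cover* is a family of disjoint full trees such that every non-empty $X\subsetneq S$ splits the terminal sets of at least $\lambda$ of them. The first lemma is known [7,10] and needs no degree bound.

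**Lemma 2.1** *Suppose that $S$ is independent and $\lambda$-connected. Then there are disjoint connected sets of Steiner nodes such that, for each non-empty $X\subsetneq S$, at least $\lambda$ of them have neighbors in both $X$ and $S\setminus X$. In particular, $G$ contains a $\lambda$-fold cover.*

*Proof* Hind and Oellermann [10] (see also [6]) proved that any edge between two Steiner nodes can be either deleted or contracted so that $S$ remains $\lambda$-connected. Do this until no such edge is left. The Steiner nodes adjacent to both $X$ and $S\setminus X$ now separate $X$ from $S\setminus X$, so there are at least $\lambda$ of them. The preimages of the Steiner nodes are the required sets. Each set with at least two adjacent terminals supports a full tree on those terminals. □

**Lemma 2.2** *There are a $\lambda$-fold cover $\mathcal T$ and a laminar family $\mathcal L$ containing $S$ and all singletons such that*

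(a) *each cluster of $\mathcal L$ splits $\tau(T)$ for at most $\lambda$ trees $T\in\mathcal T$;*

(b) *each edge of each $T\in\mathcal T$ has a side of the form $\tau(T)\cap U$ with $U\in\mathcal L$.*

*Proof* Choose a $\lambda$-fold cover $\mathcal T$ with the fewest edges, and let $G_0$ be its union. Let $\mu_T(X)$ be the least number of Steiner nodes separating $\tau(T)\cap X$ from $\tau(T)\setminus X$ in $T$, and put $\mu=\sum_T\mu_T$. Then $\mu(X)\ge\lambda$ for $\emptyset\ne X\subsetneq S$.

The function $\mu$ is symmetric and submodular. Indeed, suppose that $Z$ separates the other nodes of $T$ into $(A,B)$, and $Z'$ separates them into $(A',B')$. Then $(A\cap A',B\cup B')$ and $(A\cup A',B\cap B')$ are separated by sets of total size $|Z|+|Z'|$.

Call $X$ *tight* if $\mu(X)=\lambda$. A tight set has $\mu_T(X)\le1$ for all $T$, and the corners of two crossing tight sets are tight. Let $\mathcal C$ be a maximal family of pairwise non-crossing tight sets. It is closed under complementation.

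Consider an edge $e$ between two Steiner nodes of $T\in\mathcal T$. By Lemma 2.1 and minimality, some set $Z$ of fewer than $\lambda$ Steiner nodes separates a non-empty $X\subsetneq S$ from $S\setminus X$ in $G_0-e$. At least $\lambda$ trees are split by $X$, and each of them other than $T$ meets $Z$. Hence $X$ splits $T$ and exactly $\lambda-1$ other trees, each of which contains one node of $Z$, and $Z$ misses $T$. Thus $X$ is tight and $\tau(T)\cap X$ is a side of $e$.

Among the sets with these two properties, choose $X$ crossing the fewest members of $\mathcal C$. Suppose that it crosses $Y\in\mathcal C$. Since $\mu_T(Y)\le1$, one side of $e$ is not split by $Y$. After complementing $X$ or $Y$ if necessary, we have $\tau(T)\cap X\subseteq Y$. Then $X\cap Y$ has both properties and, by (U), crosses fewer members of $\mathcal C$. This contradiction shows that $X\in\mathcal C$.

Let $\mathcal L$ consist of $S$, the singletons, and the members of $\mathcal C$ that avoid a fixed terminal. Tightness gives (a). The singletons give (b) for the edges at terminals. □

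A *marked hypergraph* is a hypergraph, possibly with repeated hyperedges, in which some hyperedges are marked. For a partition $P$ of its vertices, let $p_h(P)$ be the number of parts met by a hyperedge $h$, and define

$$\alpha(P)=\sum_h\,(p_h(P)-1),\qquad \rho(P)=|\{h\text{ marked}:p_h(P)\ge2\}| .$$

Thus $\rho(P)\le\alpha(P)$. We write $d(W)$ for the number of hyperedges split by a vertex set $W$.

A *$K$-restricted Steiner hierarchy* consists of the following.

- A laminar family $\mathcal M$ containing $S$ and all singletons.
- A family of disjoint trees in $G$, called *components*. Each has at most $K$ terminals, all of which are leaves.
- For each cluster $U\in\mathcal M$, a marked hypergraph $H_U$ on the set $V_U$ of children of $U$, with hyperedges of size between 2 and $\Delta$.

Each hyperedge of $H_U$ is *owned* by a component $C$, and is the set of children of $U$ met by $\tau(C)$. A component owns at most one hyperedge of $H_U$, and $\tau(C)\subseteq U$ if that hyperedge is marked. By laminarity, a component owns fewer than $K$ hyperedges in all, and at most one of them is marked.

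**Theorem 2.3** *For some constant $K$ there is a $K$-restricted Steiner hierarchy with the following properties.*

(H1) *Each edge of a component $C$ has a side $\tau(C)\cap U$ with $U\in\mathcal M$.*

(H2) *In each $H_U$, every partition $P$ satisfies $\alpha(P)+\rho(P)\ge\kappa(|P|-1)$.*

(H3) *If $W\subseteq V_U$ and $0<|W|\le|V_U|/2$, then $d(W)\ge\varepsilon\lambda\sqrt{|W|}/4$, and at most $\lambda|W|$ hyperedges of $H_U$ lie inside $W$.*

*Proof* Take $\mathcal T$ and $\mathcal L$ from Lemma 2.2. Call $(T,U)$ a *relevant pair* if $U$ is a cluster of $\mathcal L$ and $\tau(T)$ meets at least two children of $U$.

For such a pair, call a set of terminals *uniform* if it lies in one child of $U$ or outside $U$. By Lemma 2.2(b) and laminarity, each edge of $T$ has a uniform side. Direct each edge away from a uniform side, and direct the edges at terminals away from the terminals. A sink is a Steiner node $x(T,U)$ such that each component of $T-x(T,U)$ has a uniform terminal set. In particular, $\tau(T)$ meets at most $\Delta$ children of $U$.

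We first describe a random way of cutting the trees. Put $L=\lceil4/\varepsilon\rceil$ and root each $T$ at a Steiner node. A node is *branching* if it has at least two children, and its *level* is the number of its proper branching ancestors. A *band* consists of a branching node at a level divisible by $L$ and its branching descendants at the next $L-1$ levels. The bands of $T$ form a rooted tree.

An *option* for a band chooses one of its $L$ levels and a preferred child for each of its nodes. The nodes of the band at the chosen level are *cut nodes*. An only child is always preferred. Given an option for every band, a branching node is *pruned* if it is a cut node or is reached from one by following preferred children. At each pruned node, delete the edges to the non-preferred children. The resulting trees will be the components.

Every Steiner node retains a downward path to a terminal. On a downward path in a component, the unpruned branching nodes precede the pruned ones, and there are fewer than $2L$ of them. So a component has at most $K=\Delta^{2L}$ terminals.

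Let $x=x(T,U)$, and let $y$ be its nearest proper branching ancestor, if there is one. The pair $(T,U)$ *survives* if neither $x$ nor $y$ is pruned. In that case the component containing $x$ has a terminal in every component of $T-x$. It therefore meets the same children of $U$ as $T$ does.

Suppose that the options are independent and uniformly distributed. An ancestor $i\ge0$ levels above a branching node is a cut node with probability $1/L$, and leads to that node through preferred children with probability at most $2^{-i}$. So the node is pruned with probability at most $2/L$, and each relevant pair survives with probability at least $1-\varepsilon$.

Whether a node is pruned depends only on its band and the parent band. Hence survival depends on at most three bands, consecutive on a downward path of bands. Conversely, a band affects at most a constant number $K_0$ of relevant pairs. To see this, note that for fixed $T$ the relevant pairs have distinct sets $\tau(T)\cap U$, each a union of terminal sets of components of $T-x(T,U)$. So at most $2^\Delta$ pairs have $x(T,U)$ at a given branching node, or on a given path of non-branching nodes.

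Next, we fix the options and build $\mathcal M$ at the same time. We maintain a probability vector on the options of each band, initially uniform. A band is *fractional* if its vector has at least two positive entries. For a relevant pair, let $w(T,U)$ be its survival probability under independent choices. For other pairs put $w(T,U)=1$. For each cluster $U\in\mathcal L$ we also maintain a partition $Q_U$ of $U$ into *classes*, initially its children. The invariant is

$$\sum_{T:\ X\text{ splits }\tau(T)}w(T,U)\ \ge\ (1-\varepsilon)\lambda \tag{1}$$

for every union $X$ of classes with $\emptyset\ne X\subsetneq U$. It holds initially. The supports of the vectors will only shrink, so a weight equal to 1 stays equal to 1.

For $A\subseteq Q_U$, let $p_T(A)$ be the number of classes of $A$ met by $\tau(T)$. Define

$$f(A)=\sum_{T:\ w(T,U)=1,\ p_T(A)\ge2}\Big(p_T(A)-1+\mathbf 1\big[\tau(T)\subseteq\textstyle\bigcup A\big]\Big),\qquad g(m)=\kappa(m-1)+\varepsilon\lambda(m-\sqrt m).$$

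Call $A$ *dense* if $|A|\ge2$ and $f(A)\ge g(|A|)$. While some $Q_U$ has at least two classes, we proceed in one of two ways.

- **Case 1: Some $Q_U$ has a dense subset.** Take a minimal dense $A\subseteq Q_U$ and merge its classes into one class $U'$. This preserves (1). Make $U'$ a cluster of $\mathcal M$ with $V_{U'}=A$. Each tree $T$ counted in $f(A)$ gives a hyperedge of $H_{U'}$, consisting of the classes of $A$ that it meets. The hyperedge is marked if $\tau(T)\subseteq U'$, and its owner will be the component containing $x(T,U)$.

- **Case 2: There is no dense set.** We change the probability vectors so that (1) is preserved and fewer bands are fractional.

We show that the change in Case 2 is possible. Consider $U$ with $n_U=|Q_U|\ge2$. Sum (1) over the classes and use Lemma 2.2(a). Writing $p_T=p_T(Q_U)$, we get

$$\sum_{T:\ p_T\ge2}w(T,U)\big(p_T-1+\mathbf 1[\tau(T)\subseteq U]\big)\ge(1-\varepsilon)\lambda n_U-\lambda\ge(1-2\varepsilon)\lambda(n_U-1).$$

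The terms of weight 1 contribute $f(Q_U)<g(n_U)\le(1-3\varepsilon)\lambda(n_U-1)$. Each term is at most $\Delta$. So at least $\varepsilon\lambda n_U/(2\Delta)$ trees have $0<w(T,U)<1$.

Let $n$ be the sum of all $n_U\ge2$. There are at least $\varepsilon\lambda n/(2\Delta K_0)$ fractional bands. As $\lambda$ is large, there is a set $J$ of more than $4n$ fractional bands whose depths in their band trees agree modulo 3.

Fix the vectors outside $J$, and let those in $J$ vary within their present supports. Each weight depends on at most one of these vectors. Hence (1) defines a non-empty polytope, and we move to one of its vertices.

Suppose that two crossing unions $X,Y$ of classes of $Q_U$ satisfy (1) with equality at this vertex, where complements are taken in $U$. The indicator that a set splits $\tau(T)$ is submodular. So $X\cap Y$ and $X\cup Y$ also give equality, and on the trees of positive weight their constraint vectors have the same sum as those of $X$ and $Y$. By (U) and the usual uncrossing argument [11], these equalities are spanned by those of a non-crossing family, which has at most $4n_U$ members.

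If all bands of $J$ were still fractional, the directions preserving their supports would form a space of dimension more than $4n$. Zero weights remain zero in these directions. Some non-zero direction would therefore preserve all the equalities, which is impossible at a vertex. This completes Case 2.

The process ends with $Q_U=\{U\}$ for every $U$. Let $\mathcal M$ consist of the singletons and the clusters created in Case 1, so that $\mathcal L\subseteq\mathcal M$. Choose any option in the support of each band. Every pair that gave a hyperedge survives, so we obtain a $K$-restricted Steiner hierarchy. Lemma 2.2(b) gives (H1).

Finally, consider a set $A$ at the moment it is chosen in Case 1. Its non-empty proper subsets satisfy $f(W)\le g(|W|)\le\lambda|W|$, which bounds the number of hyperedges inside $W$. For a partition $P$ of $A$ into at least two parts,

$$\alpha(P)+\rho(P)=f(A)-\sum_{W\in P}f(W)\ge\kappa(|P|-1)+\varepsilon\lambda\Big(\sum_{W\in P}\sqrt{|W|}-\sqrt{|A|}\Big).$$

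This gives (H2). If $P=\{W,A\setminus W\}$ and $|W|\le|A|/2$, then the left side is at most $2d(W)$ and the last bracket is at least $\sqrt{|W|}/2$. This gives (H3). □

## 3 Packing the trees

In this section we turn the hierarchy of Theorem 2.3 into disjoint Steiner trees. Let $u$ attain the minimum in the definition of $\beta=\beta_\Delta$, and put

$$a=e^{-u/2},\qquad b=e^{-u},\qquad k=\left\lfloor\frac{\kappa}{(1+3\varepsilon)\beta}\right\rfloor,\qquad \theta=\frac{(1+3\varepsilon)k}{\kappa}.$$

Then $\beta=u+2(a-b)+\Delta b$ and $1/(2\beta)\le\theta\le1/\beta$. We shall find $k$ disjoint Steiner trees. Since $\varepsilon$ can be arbitrarily small, this proves Theorem 1.1.

### 3.1 Preprocessing

Order $S$ so that every member of $\mathcal M$ is an interval. If a component has terminals $t_1<\dots<t_m$ with $m\ge2$, its *links* are its $m$ paths from $t_i$ to $t_{i+1}$, where $t_{m+1}=t_1$.

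The links *of a hyperedge* $h$ of $H_U$ are those links of its owner whose ends lie in two different children of $U$. We regard them as edges on $V_U$. There are at most $\Delta$ of them. They contain a spanning path of $h$, and they form a spanning cycle if $h$ is marked, where two parallel edges count as a cycle. Hence

$$\text{every partition $P$ of $V_U$ splits at least $\alpha(P)+\rho(P)\ge\kappa(|P|-1)$ links of $H_U$.}\tag{2}$$

A link belongs to at most one hyperedge.

**Lemma 3.1** *The links of a component can be divided into $\Delta$ classes, each consisting of disjoint paths.*

*Proof* By (H1), each edge lies on at most two links. So each Steiner node lies on at most $\Delta$ links. Root the component at a Steiner node, and process the links in order of the depth of their highest node. An earlier link that shares a Steiner node with the present one contains the highest node of the present one. There are at most $\Delta-1$ such links, so a class is available. □

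We now set aside a few components. Put $D=\max\{K\Delta/\varepsilon,\ 4\beta\Delta/(b\varepsilon)\}$. A set $W\subseteq V_U$ is *connected* if the graph on $W$ that joins vertices in a common hyperedge is connected. A *region* is a connected set with $0<|W|\le|V_U|/2$. It is *light* if $d(W)\le2D\lambda$, and *heavy* otherwise. By (H2), every region has $d(W)\ge\lambda/4$.

**Lemma 3.2** *Some components, together with their hyperedges, can be declared* reserved *so that the following hold in every $H_U$.*

(a) *A light region meets at most $\varepsilon bk/(4\Delta)$ reserved hyperedges.*

(b) *Call a region* exposed *if it splits at most $D\lambda$ reserved hyperedges. Each vertex lies in at most $t^{O(1)}$ exposed regions $W$ with $d(W)=t$.*

*Proof* We use a theorem of Király, Lau and Singh [14]. Let $x$ lie in the base polytope of a matroid, and let each element belong to at most $m$ sets of a family $\mathcal F$. Then some base $B$ satisfies $|B\cap F|\le\lceil x(F)\rceil+m-1$ for all $F\in\mathcal F$.

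Let $r=\lceil\delta\lambda\rceil$ for a small constant $\delta>0$. By (2) and the Nash-Williams–Tutte theorem [18], the links of each $H_U$ contain $\kappa$ edge-disjoint spanning trees of $V_U$. Take the direct sum, over all $U$, of the $r$-fold unions of the graphic matroids on these links. Giving value $r/\kappa$ to the links of the $\kappa$ trees defines a point of its base polytope.

For each vertex $v$ of each $H_U$, let $F_v$ consist of the matroid elements whose component owns a hyperedge at $v$. Then $|F_v|\le K\deg(v)$, and each element lies in at most $K\Delta$ of these sets. Take the base $B$ given by the theorem, and reserve every component with a link in $B$. The number of reserved hyperedges at $v$ is at most

$$rK\deg(v)/\kappa+K\Delta\le3\delta K\deg(v).$$

By (H3), a light region has at most $(8D/\varepsilon)^2$ vertices, and their degrees sum to at most $\Delta(d(W)+\lambda|W|)=O(\lambda)$. Since $k=\Theta(\lambda)$, statement (a) holds if $\delta$ is small enough.

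For (b), note that $B$ provides $r$ edge-disjoint spanning trees of $V_U$. An exposed region $W$ splits at most $\Delta D\lambda$ of their edges. So it splits at most $j=\lceil\Delta D/\delta\rceil$ edges of one of these trees, and induces at most $j$ subtrees of it. Order these subtrees so that the first contains the given vertex, and each later one has a starting vertex that shares a hyperedge with an earlier one.

We can recover $W$ by searching these subtrees in turn according to a fixed rule. It suffices to specify the tree, the starting vertices, and the at most $j$ steps at which the search meets an edge leaving $W$. There are at most $\Delta(t+\lambda|W|)$ choices for each starting vertex, and the searches take at most $|W|+j$ steps. Since $r\le\lambda\le4t$ and $|W|\le(4t/(\varepsilon\lambda))^2$, there are $t^{O(1)}$ possibilities. □

By (a), light regions are exposed. So each vertex lies in $\lambda^{O(1)}$ light regions.

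### 3.2 Random coloring

For a set $F$ of hyperedges of $H_U$ and a partition $P$ of $V_U$, shrink each part to a point. Let $\operatorname{def}(F,P)$ be the number of connected components that $F$ then has on these points, minus one. The next lemma confines the slower decay rate $a$ to the marked hyperedges.

**Lemma 3.3** *If $F$ contains each hyperedge of $H_U$ independently with probability $u/\kappa$, then for every partition $P$,*

$$\mathbb E\operatorname{def}(F,P)\le b(|P|-1)+2(a-b)\rho(P)/\kappa .$$

*Proof* First consider any hypergraph on $m$ vertices in which every partition $Q$ satisfies $\alpha(Q)\ge\sigma\kappa(|Q|-1)$. Let its hyperedges arrive at independent exponential times of rate $1/\kappa$. When the arrived hyperedges have component partition $Q$, the quantity $|Q|-1$ decreases at expected rate $\alpha(Q)/\kappa\ge\sigma(|Q|-1)$. Its expectation at time $u$ is therefore at most $(m-1)e^{-u\sigma}$. Since $1-e^{-u/\kappa}\le u/\kappa$, the same bound holds for sampling with probability $u/\kappa$.

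Now put $P_0=P$. While $|P_{i-1}|\ge2$, choose a set $A_i$ of at least two parts of $P_{i-1}$ that maximizes

$$\sigma_i=\frac{\sum_h\max\{p_h(A_i)-1,0\}}{\kappa\, n_i},\qquad n_i=|A_i|-1,$$

where $p_h(A_i)$ counts the parts of $A_i$ met by $h$. Merge these parts to obtain $P_i$. Then $\alpha(P_{i-1})=\alpha(P_i)+\sigma_i\kappa n_i$.

We have $\sigma_{i+1}\le\sigma_i$. Indeed, either $A_{i+1}$ was already available at step $i$, or it contains the merged part. In the second case, expanding that part gives a set available at step $i$ whose ratio is a weighted average of $\sigma_i$ and $\sigma_{i+1}$. The last ratio is at least $1/2$ by (H2) and $\rho\le\alpha$. So all the ratios are at least $1/2$.

By maximality, the hypergraph of traces on $A_i$ satisfies the hypothesis of the first paragraph with $\sigma=\sigma_i$. Connecting every $A_i$ connects $P$. Hence, by convexity of $e^{-u\sigma}$ on $[1/2,1]$,

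$$\mathbb E\operatorname{def}(F,P)\le\sum_i n_ie^{-u\sigma_i}\le b(|P|-1)+2(a-b)\sum_{i:\ \sigma_i<1}n_i(1-\sigma_i).$$

If the last sum is non-empty, let $Q=P_{i-1}$ for its first index $i$. The sum equals $|Q|-1-\alpha(Q)/\kappa$. By (H2), this is at most $\rho(Q)/\kappa\le\rho(P)/\kappa$. □

Each unreserved component now independently takes one of the roles in Table 2. The listed probabilities sum to at most $\theta\beta\le1$, and with the remaining probability the component is discarded.

**Table 2** Roles of an unreserved component

| Role | Probability |
|---|---|
| It receives color $c$, for each $c\in\{1,\dots,k\}$ | $u/\kappa$ |
| It becomes *free* | $2(a-b)\theta$ |
| The links of its $i$th class become *free*, for each $i\in\{1,\dots,\Delta\}$ | $b\theta$ |

Let $F_c$ be the set of hyperedges of $H_U$ whose owner has color $c$. For a partition $P$ of $V_U$, define

$$\operatorname{demand}(P)=\sum_{c=1}^k\operatorname{def}(F_c,P).$$

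Define $\operatorname{supply}(P)$ by counting the following objects of $H_U$ that are split by $P$. Each free link counts 1, each marked hyperedge with a free owner counts 1, and each reserved hyperedge counts $1/K$.

### 3.3 Meeting all demands

**Lemma 3.4** *The roles can be chosen so that $\operatorname{demand}(P)\le\operatorname{supply}(P)$ for every cluster $U$ and every partition $P$ of $V_U$ into connected sets.*

*Proof* We define two types of bad event. Each event $\mathcal A$ has a *size* $N(\mathcal A)$ and depends on the roles of at most $N(\mathcal A)$ components.

*Type 1.* Call two disjoint light regions adjacent if some hyperedge meets both. Consider $q\ge1$ disjoint light regions that are connected under adjacency and do not cover $V_U$. Let $P$ consist of these regions and the rest of $V_U$. The bad event is that

$$Y=(1-\varepsilon)\operatorname{supply}(P)-\operatorname{demand}(P)$$

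is negative. Only hyperedges split by $P$ matter, so we assign size $2D\lambda q$.

Imagine first that no component is reserved. By (2),

$$\mathbb E\operatorname{supply}(P)\ge(1+3\varepsilon)k\big(bq+2(a-b)\rho(P)/\kappa\big).$$

Lemma 3.3 and $(1-\varepsilon)(1+3\varepsilon)\ge1+\varepsilon$ would then give $\mathbb EY\ge\varepsilon bkq$. Changing the role of one component, or reserving it, changes $Y$ by at most $2\Delta$. By Lemma 3.2(a), the actual expectation is thus at least $\varepsilon bkq/2$. The bounded differences inequality [12] gives

$$\Pr[Y<0]\le\exp\left(-\frac{2(\varepsilon bkq/2)^2}{2D\lambda q\,(2\Delta)^2}\right).$$

*Type 2.* Let $W$ be a heavy exposed region with $d(W)=t$. The bad event, of size $t$, is that $W$ splits fewer than $b\theta t/4$ free links. The region splits at least $t/2$ unreserved hyperedges. They have different owners, and each has a link split by $W$, which is free with probability $b\theta$. By the Chernoff bound, the event has probability at most $e^{-b\theta t/16}$.

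Thus there is a constant $\gamma>0$ such that $\Pr[\mathcal A]\le e^{-\gamma N(\mathcal A)}$ for every bad event. Put $x_{\mathcal A}=e^{-\gamma N(\mathcal A)/2}$.

Fix a component. Its hyperedges contain at most $K\Delta$ vertices, and any event that depends on it has a region containing one of them. A light region is adjacent to $\lambda^{O(1)}$ others. So the component affects $\lambda^{O(q)}$ events of Type 1 with $q$ regions. By Lemma 3.2(b), it affects $t^{O(1)}$ events of Type 2 and size $t$. The sum of $x_{\mathcal A}$ over all these events is at most

$$\sum_{q\ge1}\lambda^{O(q)}e^{-\gamma D\lambda q}+\sum_{t>2D\lambda}t^{O(1)}e^{-\gamma t/2}\le\gamma/4$$

for large $\lambda$. Taking the product over the events $\mathcal B$ that share a component with $\mathcal A$, we get

$$x_{\mathcal A}\prod_{\mathcal B}(1-x_{\mathcal B})\ge x_{\mathcal A}\,e^{-2N(\mathcal A)\gamma/4}\ge\Pr[\mathcal A].$$

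This is the hypothesis of the general Lovász local lemma [2]. So some outcome avoids all bad events, and we fix one.

Every heavy region $W$ now satisfies

$$\operatorname{supply}(\{W,V_U\setminus W\})\ge\Delta k/\varepsilon. \tag{3}$$

Indeed, the supply is at least $D\lambda/K$ if $W$ is not exposed, and at least $b\theta D\lambda/2$ if it is exposed.

Let $P$ be a partition of $V_U$ into connected sets, with a largest part $W_0$. All other parts are regions. Suppose that $\ell$ of them are heavy. A hyperedge or link is split by at most $\Delta$ parts, so (3) gives $k\ell\le\varepsilon\operatorname{supply}(P)$.

Merge the $\ell$ heavy regions into $W_0$ to obtain $P'$. Divide the light regions into maximal groups connected under adjacency. No hyperedge meets two groups. So the demand and the supply of $P'$ are the sums of those of the Type 1 partitions given by the groups. Hence $\operatorname{demand}(P')\le(1-\varepsilon)\operatorname{supply}(P')$, and

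$$\operatorname{demand}(P)\le\operatorname{demand}(P')+k\ell\le(1-\varepsilon)\operatorname{supply}(P)+\varepsilon\operatorname{supply}(P).$$

This proves the lemma. □

### 3.4 Completing the trees

*Proof of Theorem 1.1* Fix the roles given by Lemma 3.4. We have three kinds of *resource*, each offering some pairs of vertices.

- A reserved component offers all pairs inside each of its hyperedges.
- A free component offers all pairs inside its marked hyperedge, if it has one.
- A free link of a hyperedge offers the pair of children containing its ends.

The resources and the colored components are pairwise disjoint subgraphs of $G$.

For each color $c$ and cluster $U$, take the graphic matroid of the complete graph on $V_U$, after identifying the vertices within each hyperedge of color $c$. Let $M$ be the direct sum of these matroids. For each resource $i$ in the set $I$ of all resources, let $A_i$ consist of the copies, in all colors, of the pairs that $i$ offers. By Rado's theorem [18], the largest rank obtainable by choosing at most one element from each $A_i$ is

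$$\min_{J\subseteq I}\Big(|I\setminus J|+\operatorname{rank}\bigcup_{i\in J}A_i\Big).$$

Given $J$, let $P_U$ be the partition of $V_U$ into the connected components formed by the pairs offered by $J$. Its parts are connected in $H_U$, and

$$\operatorname{rank}\bigcup_{i\in J}A_i=\operatorname{rank}M-\sum_U\operatorname{demand}(P_U).$$

A resource that contributes to $\sum_U\operatorname{supply}(P_U)$ is not in $J$, and it contributes at most 1. Lemma 3.4 therefore gives $|I\setminus J|\ge\sum_U\operatorname{demand}(P_U)$. So the resources can supply a base of $M$.

Give each resource the color of the element it supplies. In every color, the children of every cluster are now joined up. By induction from the smallest clusters, each color connects all terminals of each cluster, and in particular all of $S$. This gives $k$ disjoint Steiner trees. □

### 3.5 Unit disk graphs and edge-disjoint trees

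*Proof of Corollary 1.2* Suppose that $S$ is $\lambda$-connected and that every connected induced subgraph of $G$ has a spanning tree of maximum degree at most $\Delta$. Apply Lemma 2.1 after contracting the components of $G[S]$. To each resulting set $W$ of Steiner nodes, add one adjacent terminal from each adjacent component of $G[S]$. Take a spanning tree of maximum degree at most $\Delta$ of the subgraph induced by this enlarged set.

Let $G'$ be the union of these trees and $G[S]$. Its Steiner nodes have degree at most $\Delta$. Every division of the components of $G[S]$ into two non-empty groups is bridged by $\lambda$ disjoint trees, so $S$ is $\lambda$-connected in $G'$. Thus Theorem 1.1 applies to $G'$.

If $G$ has no induced $K_{1,\Delta}$, depth-first search trees have maximum degree at most $\Delta$, because the children of a node are pairwise non-adjacent. This proves the first statement. In a UDG we use a Euclidean minimum spanning tree of maximum degree at most five, as in [20]. Since $\beta_5<3.11$, this proves (a).

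For (b), attach a pendant edge to each terminal and pass to the line graph, taking the pendant edges as its terminals. They are $2.59k$-connected, and the line graph has no induced $K_{1,3}$. Since $\beta_3<2.59$, it has $k$ disjoint Steiner trees for large $k$. Their Steiner nodes form $k$ edge-disjoint connected subgraphs of the multigraph, each containing $S$. □

The standard random instance of Set Cover shows that the growth of $\beta_\Delta$ is correct.

**Proposition 3.5** *Any constant that can replace $\beta_\Delta$ in Theorem 1.1 is at least $(1-o(1))\ln\Delta$ as $\Delta\to\infty$.*

*Proof* Fix $0<\xi<1$. Put $d=\lceil\ln^2\Delta\rceil$ and $s=\lfloor(1-\xi)d\ln\Delta\rfloor$. Choose $\Delta-1$ independent uniform $d$-subsets of a set of $d^2$ points. A fixed set of $s$ points misses one such subset with probability at least

$$\left(1-\frac{s}{d^2-d}\right)^d=\Delta^{-1+\xi+o(1)}.$$

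So it meets all of them with probability at most $\exp(-\Delta^{\xi+o(1)})<2^{-d^2}$. Hence the subsets can be chosen so that no $s$ points meet them all.

Take one terminal for each subset, and one further terminal as a root. For each point take $m$ Steiner nodes, each adjacent to the root and to the subsets containing the point. The Steiner nodes have degree at most $\Delta$, and the terminals are $dm$-connected. Every Steiner tree uses more than $s$ Steiner nodes, so there are at most $d^2m/s$ disjoint trees. Letting $m\to\infty$ shows that the constant is at least $s/d=(1-\xi-o(1))\ln\Delta$. □
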